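\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{The optimal linear rate of distributed splitting methods for linearly constrained weakly convex problems under an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed Douglas--Rachford splitting method has recently been analyzed for multi-block problems under two hypotheses: weak convexity with modulus $c$, and an error bound for the KKT residual with constant $\kappa$. We determine what these hypotheses allow for any deterministic method that evaluates the proximal maps of the blocks. For problems with finitely many critical values, a dimension-free linear rate is attainable if and only if $c\kappa<1$. Below this threshold the rate has the same order as for convex problems. At or above it, no number of iterations guarantees any decrease of the residual. If the KKT points are saddle points of an augmented Lagrangian, a linear rate is attainable for every $c\kappa$, and we find its exact order. With $L$ a bound on $c$ and on the norm of the constraint matrix, relative accuracy $\varepsilon$ takes $\Theta(L\kappa(1+c\kappa)^{2}\log(1/\varepsilon))$ parallel rounds, and $\Theta(L\kappa(1+c\kappa)^{3/2}\log(1/\varepsilon))$ rounds if the multiplier is unique. No block is assumed smooth.
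\end{abstract}

\noindent\textbf{Keywords:} multi-block problems, weakly convex, parallel algorithm, error bound, linear convergence rate, oracle complexity

\noindent\textbf{MSC:} 90C26, 90C30, 90C60, 65K10

\section{Introduction}

This paper concerns the separable problem
\begin{equation}\label{P}
\min_{x_1,\dots,x_m}\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b\Big\},
\end{equation}
in which each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is proper, closed and $c$-weakly convex. A convex constraint on $x_i$ is treated as part of $f_i$. We write $x=(x_1,\dots,x_m)$, $f(x)=\sum_if_i(x_i)$ and $A=(A_1,\dots,A_m)$. Sparse recovery and low-rank decomposition with nonconvex penalties are typical applications.

Large instances of \eqref{P} are solved by splitting. The classical nonconvex theory of the Douglas--Rachford method and of the alternating direction method of multipliers (ADMM) needs a block with a Lipschitz gradient \cite{LiPong,TP}. Linear rates usually come from error bounds in the sense of Luo and Tseng \cite{LT}. Examples are the local rate of ADMM in \cite{Jia} and the rate of a proximal ADMM on nonconvex quadratic programs in \cite{ZL}. For a single weakly convex function, Liao, Ding and Zheng \cite{LDZ} relate error bounds for the set of minimizers to growth conditions and to the proximal point method.

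He and Han \cite{HH} introduced the distributed Douglas--Rachford splitting method (DDRSM), whose subproblems are proximal maps that can be evaluated in parallel. Hu, Xie, Cai and Han \cite{HXCH} gave a linear convergence theorem for it with no smooth block. They assume only weak convexity and an error bound, which for \eqref{P} amounts to
\begin{equation}\label{EB}
\dist\big((x,\lambda),S\big)\le\kappa\,R(x,\lambda).
\end{equation}
Here $S$ is the set of KKT points and $R$ is the KKT residual. Their step size condition, however, forces $c\kappa$ to be of order at most $1/(\|A\|\kappa)$; see Remark \ref{rem:source}. This leaves two questions. How much nonconvexity can an error bound compensate for? And what is the best rate that any splitting method can achieve?

We answer both, for the global form of \eqref{EB}. Put $\theta=c\kappa$ and let $L\ge\max\{\|A\|,c\}$. Table \ref{tab} gives the number of parallel rounds of proximal evaluations needed to reduce $R$ by the factor $\varepsilon$.

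\begin{table}[ht]
\centering
\caption{Worst-case number of rounds divided by $\log(1/\varepsilon)$, up to absolute constants, for $L\kappa\ge300$ and $\varepsilon\le10^{-7}$ (Theorems \ref{thm:upper}, \ref{thm:none} and \ref{thm:lower}).}\label{tab}
\begin{tabular}{lcc}
\toprule
Hypothesis in addition to \eqref{EB} & Upper bound & Lower bound\\
\midrule
finitely many critical values, $\theta<1$ & $L\kappa/\sqrt{1-\theta}$ & $L\kappa$\\
finitely many critical values, $\theta\ge1$ & --- & $\infty$\\
augmented duality & $L\kappa(1+\theta)^2$ & $L\kappa(1+\theta)^2$\\
augmented duality, unique multiplier & $L\kappa(1+\theta)^{3/2}$ & $L\kappa(1+\theta)^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows locate a sharp threshold at $\theta=1$. Below it, the error bound forces every KKT point to be a global minimizer, although the problem may have a duality gap and $S$ need not be a product. At the threshold, a problem can satisfy \eqref{EB} through KKT points that no method ever sees. The last two rows give the exact cost of nonconvexity when KKT points are saddle points of an augmented Lagrangian. They also show that nonuniqueness of the multiplier costs a factor $\sqrt{1+\theta}$, an effect that is absent in the convex case.

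For linear programs and bilinear problems, the order $L\kappa\log(1/\varepsilon)$ is due to Applegate, Hinder, Lu and Lubin \cite{AHLL}. If $S$ is a single point, \eqref{EB} implies a weak Minty condition with parameter $c\kappa^2$, and $\theta<1$ then corresponds to the range studied for Lipschitz operators in \cite{AKW}. That reduction is not available for general $S$. The closest nonconvex lower bounds are the linear one of Yue, Fang and Lin \cite{YFL} for smooth unconstrained Polyak--\L ojasiewicz functions, and the recent sublinear bounds of orders $\varepsilon^{-5/2}$ and $\varepsilon^{-3}$ for smooth nonconvex--concave minimax problems \cite{PZL,WGY,ZXS}. The latter two orders refer to different notions of stationarity and involve no error bound. Our two orders refer to the same residual, and the main work is to build hard instances that satisfy \eqref{EB} at every primal-dual point.

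Several techniques are borrowed. Chains of coordinates hidden by a rotation are used as in \cite{CDHS}, links are divided between proximal oracles as in \cite{WS}, long paths are inserted between nonconvex stages as in \cite{ZYGKH}, and the stages shrink geometrically as in \cite{YFL}. The algorithm combines the proximal method of multipliers \cite{Rock76} with accelerated inexact proximal steps as in \cite{KMM}.

Section 2 fixes the notation and the model of computation. Section 3 states the algorithm, and Section 4 proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

\section{Preliminaries}

All spaces are Euclidean, and $t_\pm=\max\{\pm t,0\}$. Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\begin{defi}
A proper closed function $f$ is \emph{$c$-weakly convex} if $f+\frac c2\|\cdot\|^2$ is convex. Its subdifferential is $\partial f(x)=\partial(f+\frac c2\|\cdot\|^2)(x)-cx$.
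\end{defi}

This is also the regular and the limiting subdifferential, and its graph is closed. For $\xi\in\partial f(x)$, $\xi'\in\partial f(x')$ and any $u$,
\begin{equation}\label{wc}
f(u)\ge f(x)+\langle\xi,u-x\rangle-\tfrac c2\|u-x\|^2,\qquad
\langle\xi-\xi',x-x'\rangle\ge-c\|x-x'\|^2.
\end{equation}
For $0<\beta<1/c$, the map $\prox_{\beta f}(z)=\operatorname{argmin}_x\{f(x)+\frac1{2\beta}\|x-z\|^2\}$ is single-valued and $(1-\beta c)^{-1}$-Lipschitz. We use two published results.

\begin{lem}[Ekeland \cite{Eke}]\label{lem:eke}
Let $\Psi$ be proper, closed and bounded below, and let $\Psi(x)\le\inf\Psi+aa'$ with $a,a'>0$. Then some $x'$ with $\|x'-x\|\le a$ and $\Psi(x')\le\Psi(x)$ minimizes $\Psi+a'\|\cdot-x'\|$. In particular, $\dist(0,\partial\Psi(x'))\le a'$ if $\Psi$ is weakly convex.
\end{lem}

\begin{lem}[FISTA followed by FISTA-G; Lee, Park and Ryu \cite{LPR}]\label{lem:fista}
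There is an absolute constant $C_0$ with the following property. Let $G$ be proper, closed and convex, let $h$ be convex with an $\ell$-Lipschitz gradient, and let $\hat x$ minimize $G+h$. Given $z$ and $J\ge1$, one can compute, with $O(J)$ proximal gradient steps of size $1/\ell$, a point $x$ and $\zeta\in\partial(G+h)(x)$ such that $\|\zeta\|\le C_0\ell\|z-\hat x\|/J^2$.
\end{lem}

\subsection{The KKT residual and the complexity of splitting methods}

The augmented Lagrangian and the KKT residual of \eqref{P} are
\begin{align*}
\cL_\rho(x,\lambda)&=f(x)-\langle\lambda,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2,\qquad \cL=\cL_0,\\
R(x,\lambda)&=\big(\dist^2(A^\top\lambda,\partial f(x))+\|Ax-b\|^2\big)^{1/2}.
\end{align*}
The KKT set $S=\{R=0\}$ is closed. Its projections are denoted by $X^*$ and $\Lambda^*$. By \eqref{wc},
\begin{equation}\label{kktlow}
\cL(x,\lambda^*)\ge f(x^*)-\tfrac c2\|x-x^*\|^2\qquad\text{for all $x$ and all }(x^*,\lambda^*)\in S.
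\end{equation}
After translating $x$ and adding a linear function to $f$, we may take $(0,0)$ as the starting point.

\begin{defi}\label{def:method}
A \emph{splitting method} is a deterministic procedure that is given $A$, $b$, the constants of the problem class, and a subgradient $\xi^0\in\partial f(0)$. In one \emph{round} it chooses $z_i$ and $\beta_i\in(0,1/c)$ for all $i$, and receives the points $\prox_{\beta_if_i}(z_i)$ with their function values. All other computation is free.

Put $r_0=\|(\xi^0,b)\|\ge R(0,0)$, and assume $r_0>0$. For a class $\cC$ of problems, $\cK(\cC,\varepsilon)$ is the least $K$ such that some method, on every problem in $\cC$ and after at most $K$ rounds, outputs $(x,\lambda)$ with $R(x,\lambda)\le\varepsilon r_0$. It is $\infty$ if there is no such $K$.
\end{defi}

DDRSM applied to \eqref{P} is a splitting method in this sense. So is ADMM with strongly convex subproblems when the $A_i$ are multiples of the identity, as they are in Section \ref{sec:chain}.

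\section{A distributed multiplier method for weakly convex problems}

Fix $c\ge0$, $\kappa>0$ and $L\ge\max\{c,1/\kappa\}$, and put $\theta=c\kappa$. The following two assumptions are in force throughout.

\begin{assu}\label{a1}
Each $f_i$ is proper, closed and $c$-weakly convex, and $\|A\|\le L$.
\end{assu}

\begin{assu}[Error bound]\label{a2}
The set $S$ is nonempty, and \eqref{EB} holds for all $(x,\lambda)$.
\end{assu}

\begin{remark}\label{rem:source}
In \cite{HXCH} the error bound is required only for small residuals. It is stated with a constant $\tau$, for the vector $(x+\beta\xi,\lambda)$ and a natural residual $E_\beta$. Suppose that there are no separate set constraints. Since $\beta\|A\|<1$ and $\beta c<\frac12$ there, we have $\|E_\beta\|\le2\beta R$ for the best choice of $\xi$, and $\|x-x^*\|\le2\|x+\beta\xi-x^*-\beta\xi^*\|$. Their constant therefore corresponds to $\kappa=4\beta\tau$. Their step size condition implies $\beta c\tau^2<1$, and hence $\theta\cdot\|A\|\kappa<16$.
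\end{remark}

\begin{algo}\label{alg}
Choose $\rho>0$ and $\nu\in[0,1/\kappa]$. Set
\[
p=2(1+\theta)/\kappa,\qquad J=\big\lceil(6C_0(\rho L^2+\nu)/p)^{1/2}\big\rceil,\qquad (x^0,\lambda^0)=(0,0).
\]
For $k=0,1,\dots$, perform the following steps.
\begin{enumerate}
\item Put $r_k=2^{-k}r_0$, $z^0=x^k$ and $\Phi_k=\cL_\rho(\cdot,\lambda^k)+\frac\nu2\|\cdot-x^k\|^2$.
\item For $j=1,2,\dots$, apply Lemma \ref{lem:fista} from $z^{j-1}$ with
\[
G=f+\tfrac p2\|\cdot-z^{j-1}\|^2,\qquad h=\Phi_k-f,\qquad \ell=\rho L^2+\nu,
\]
and call the output $(z^j,\zeta^j)$. Put $g^j=\zeta^j-p(z^j-z^{j-1})\in\partial\Phi_k(z^j)$. Stop as soon as $\|g^j\|\le r_k/4$.
\item Set $x^{k+1}=z^j$ and $\lambda^{k+1}=\lambda^k-\rho(Ax^{k+1}-b)$.
\end{enumerate}
\end{algo}

\begin{remark}
Here $\Phi_k-f$ denotes the convex quadratic part of $\Phi_k$. The function $G$ is separable, so a proximal gradient step costs one round with $\beta_i=1/(\ell+p)<1/c$, together with products by $A$ and $A^\top$. No linear system is solved.
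\end{remark}

\section{Convergence analysis}

We consider two conditions on the KKT set.

\begin{assu}[Finitely many critical values]\label{a3}
The set $f(X^*)$ is finite.
\end{assu}

\begin{assu}[Augmented duality]\label{a4}
We have $S=X^*\times\Lambda^*$, the function $f$ is constant on $X^*$, and $f+\frac\sigma2\|A\cdot-b\|^2$ is bounded below for some $\sigma\ge0$.
\end{assu}

Among the problems of all dimensions that satisfy Assumptions \ref{a1} and \ref{a2}, let $\cC_1$ be the class satisfying Assumption \ref{a3} and $\cC_2$ the class satisfying Assumption \ref{a4}. Let $\cC_3$ consist of the problems in $\cC_2$ for which $\Lambda^*$ is a single point. Thus $\cC_3\subset\cC_2\subset\cC_1$. When $f$ is constant on $X^*$, we call its value $f^*$.

\begin{remark}
Assumption \ref{a3} is a form of the separation condition of \cite{LT}. It holds for semialgebraic $f$: by \eqref{kktlow}, $f$ is constant along rectifiable curves in $X^*$, and $X^*$ has finitely many components. Assumption \ref{a4} holds for convex problems, and also whenever $f$ is bounded below and the KKT point is unique. By Lemma \ref{lem:dual}, it makes every KKT point a saddle point of an augmented Lagrangian, as in \cite{Rock74}. The solution set in the error bound of \cite{HXCH} is also written as a product.
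\end{remark}

The first lemma describes one inner step.

\begin{lem}\label{lem:inner}
For every $j\ge1$ and every $u$,
\begin{align}
\Phi_k(z^{j-1})-\Phi_k(z^j)&\ge\tfrac p2\|z^j-z^{j-1}\|^2\ge\tfrac1{4p}\|g^j\|^2,\label{descent}\\
\Phi_k(z^j)+\tfrac{7p}{16}\|z^j-z^{j-1}\|^2&\le\Phi_k(u)+\tfrac p2\|u-z^{j-1}\|^2.\label{compare}
\end{align}
\end{lem}

\begin{proof}
The function $\Psi=\Phi_k+\frac p2\|\cdot-z^{j-1}\|^2$ is $\frac p2$-strongly convex because $p\ge2c$. Let $\hat z$ be its minimizer. The choice of $J$ gives $\|\zeta^j\|\le\frac p6\|z^{j-1}-\hat z\|$, so $\|z^j-\hat z\|\le\frac13\|z^{j-1}-\hat z\|$. Hence
\[
\|\zeta^j\|\le\tfrac p4\|z^j-z^{j-1}\|,\qquad\|g^j\|\le\tfrac{5p}4\|z^j-z^{j-1}\|.
\]
Now use $\Psi(u)\ge\Psi(z^j)+\langle\zeta^j,u-z^j\rangle+\frac p4\|u-z^j\|^2$. Taking $u=z^{j-1}$ gives \eqref{descent}. Bounding the last two terms below by $-\|\zeta^j\|^2/p$ gives \eqref{compare}.
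\end{proof}

The next two lemmas treat $\theta<1$. In this range $\kappa$ itself is an admissible proximal step size, and
\begin{equation}\label{quad}
\min_x\Big\{\frac{\|x-z\|^2}{2\kappa}-\frac c2\|x-x^*\|^2\Big\}=-\frac{c\,\|z-x^*\|^2}{2(1-\theta)}.
\end{equation}

\begin{lem}\label{lem:value}
If $\theta<1$ and Assumption \ref{a3} holds, then $f$ is constant on $X^*$.
\end{lem}

\begin{proof}
Let $\varphi$ be the sum of $f$ and the indicator of $\{Ax=b\}$. Every point of the closure $Z$ of $X^*$ is stationary for $\varphi$. By \eqref{wc}, $|\varphi(x)-\varphi(x')|\le\frac c2\|x-x'\|^2$ on $Z$, so $V=\varphi(Z)=f(X^*)$ is finite. Define the continuous maps
\[
P=\prox_{\kappa\varphi},\qquad r(z)=\|z-Pz\|/\kappa,\qquad e(z)=\varphi(Pz)+\tfrac\kappa2r(z)^2 .
\]
Thus $e$ is the Moreau envelope of $\varphi$.

Let $x_\sigma$ minimize the strongly convex function $f+\frac\sigma2\|A\cdot-b\|^2+\frac1{2\kappa}\|\cdot-z\|^2$. Then $x_\sigma\to Pz$ as $\sigma\to\infty$, and the residual at $(x_\sigma,-\sigma(Ax_\sigma-b))$ has upper limit at most $r(z)$. By \eqref{EB}, some $z^*\in Z$ satisfies $\|Pz-z^*\|\le\kappa r(z)$. We apply \eqref{wc} at $z^*$ for a lower bound on $e(z)$, and use $\|z-z^*\|\le2\kappa r(z)$ for an upper bound. This gives
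\begin{equation}\label{sandwich}
\varphi(z^*)+\tfrac\kappa2(1-\theta)r(z)^2\le e(z)\le\varphi(z^*)+2\kappa r(z)^2 .
\end{equation}
In particular $e$ is bounded below. Also $e(Pz)\le\varphi(Pz)=e(z)-\frac\kappa2r(z)^2$. Hence $r(P^kz)\to0$, and $e(P^kz)$ decreases to a limit $e_\infty(z)$, which lies in $V$ by \eqref{sandwich}.

We show that $e_\infty$ is locally constant. Fix $z_0$ and put $v=e_\infty(z_0)$. Choose $\delta>0$ such that distinct elements of $V$ differ by at least $\delta$. For $0<\eta<\delta$ consider the open set
\[
U=\{z:\ v-\delta/2<e(z)<v+\eta,\ \ 2\kappa r(z)^2<\delta/2\}.
\]
If $z\in U$, then \eqref{sandwich} forces $\varphi(z^*)=v$, and so $e(z)\ge v$ and $r(z)^2\le2\eta/(\kappa(1-\theta))$. By the Lipschitz continuity of $P$ and by \eqref{quad},
\[
r(Pz)\le\frac{r(z)}{1-\theta},\qquad v-\frac{c\kappa^2r(z)^2}{2(1-\theta)}\le e(Pz)\le e(z).
\]
For small $\eta$ we thus have $P(U)\subset U$, and so $e_\infty=v$ on $U$. Since $P^kz_0\in U$ for some $k$ and $P^k$ is continuous, $e_\infty=v$ near $z_0$.

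By connectedness $e_\infty$ is constant. It equals $f$ on $X^*$, because $P$ fixes the points of $X^*$.
\end{proof}

\begin{lem}\label{lem:mixed}
Let $\theta<1$, let $f$ be constant on $X^*$, and put $M=\sqrt{2\theta/(1-\theta)}$. Then
\begin{equation}\label{mixed}
\cL(z,\lambda^*)\ge f^*-M\|z-x^*\|\,\|Az-b\|\qquad\text{for all $z$ and all }(x^*,\lambda^*)\in S.
\end{equation}
In particular, every point of $X^*$ is a global minimizer of \eqref{P}.
\end{lem}

\begin{proof}
Fix $z$ and define
\[
D(\lambda)=\min_x\big\{\cL(x,\lambda)+\tfrac1{2\kappa}\|x-z\|^2\big\}-f^* .
\]
The minimand is strongly convex, so $D$ is continuously differentiable. Let $x$ be the minimizer for a given $\lambda$, and put $y=Ax-b=-\nabla D(\lambda)$ and $g=(z-x)/\kappa$. Then $g\in\partial f(x)-A^\top\lambda$. By \eqref{EB}, some $(x',\lambda')\in S$ satisfies $\|x-x'\|^2+\|\lambda-\lambda'\|^2\le\kappa^2(\|g\|^2+\|y\|^2)$. Using \eqref{kktlow} and $c<1/\kappa$, we obtain
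\begin{align*}
D(\lambda)&\ge\tfrac\kappa2\|g\|^2-\tfrac c2\|x-x'\|^2-\|\lambda-\lambda'\|\|y\|\\
&\ge\tfrac\kappa2\|g\|^2-\tfrac1{2\kappa}\big(\|x-x'\|^2+\|\lambda-\lambda'\|^2\big)-\tfrac\kappa2\|y\|^2
\ \ge\ -\kappa\|\nabla D(\lambda)\|^2 .
\end{align*}
So the continuous function $\Psi=\sqrt{D_-}$ has gradient of norm at least $1/(2\sqrt\kappa)$ wherever it is positive. By Lemma \ref{lem:eke}, $\Psi$ has a zero $\hat\lambda$ within distance $2\sqrt\kappa\,\Psi(\lambda^*)$ of $\lambda^*$. By \eqref{kktlow} and \eqref{quad}, this distance is at most $M\|z-x^*\|$. Finally $\cL(z,\hat\lambda)\ge f^*+D(\hat\lambda)\ge f^*$, and \eqref{mixed} follows.
\end{proof}

For large $\theta$, the multiplier set determines how large the penalty must be.

\begin{lem}\label{lem:dual}
Let Assumption \ref{a4} hold. Put $\bar\kappa=(1+\theta)\kappa$; if $\Lambda^*$ is a single point, $\bar\kappa=\kappa$ is also allowed. Let $\lambda^*\in\Lambda^*$.
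\begin{enumerate}[(i)]
\item If $\rho>0$, $g\in\partial_x\cL_\rho(x,\lambda)$ and $y=Ax-b$, then
\begin{equation}\label{contract}
\rho\|y\|^2\le\|\lambda-\lambda^*\|\|y\|+\bar\kappa(\|g\|^2+\|y\|^2).
\end{equation}
\item We have $\cL_{2\bar\kappa}(x,\lambda^*)\ge f^*$ for all $x$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\lambda^+=\lambda-\rho y$ and $r^2=\|g\|^2+\|y\|^2$. Then $g+A^\top\lambda^+\in\partial f(x)$, so some $(x',\lambda')\in S$ lies within $\kappa r$ of $(x,\lambda^+)$. Since $S$ is a product, $A^\top\lambda^*\in\partial f(x')$. Hence \eqref{wc} gives
\[
\langle g,x-x'\rangle+\langle\lambda-\lambda^*-\rho y,\,y\rangle\ge-c\|x-x'\|^2,
\]
which implies \eqref{contract} with $\bar\kappa=\kappa+c\kappa^2$. If the multiplier is unique, then $\lambda'=\lambda^*$ and $\rho\|y\|\le\|\lambda-\lambda^*\|+\kappa r$. Multiplying by $\|y\|\le r$ gives \eqref{contract} with $\bar\kappa=\kappa$.

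(ii) Let $\sigma\ge2\bar\kappa$ be such that $\Psi_\sigma=\cL_\sigma(\cdot,\lambda^*)-f^*$ is bounded below. All large $\sigma$ qualify. By (i),
\begin{equation}\label{yg}
\|Ax-b\|\le\|g\|\qquad\text{whenever }g\in\partial\Psi_\sigma(x).
\end{equation}
Lemma \ref{lem:eke} gives a minimizing sequence whose subgradients tend to zero. By \eqref{yg} and \eqref{EB}, its distance to $X^*$ tends to zero. Since $\Psi_\sigma\ge-\frac c2\dist^2(\cdot,X^*)$ by \eqref{kktlow}, we conclude that $\Psi_\sigma\ge0$.

Suppose that $\Psi_\sigma(x)<\|y\|^2/(4L)$, where $y=Ax-b$. Lemma \ref{lem:eke} then gives $x'$ within $\|y\|/(2L)$ of $x$ and $g\in\partial\Psi_\sigma(x')$ with $\|g\|<\|y\|/2\le\|Ax'-b\|$. This contradicts \eqref{yg}. Therefore $\Psi_{\sigma-1/(2L)}\ge0$. Repeating the argument finitely often, we reach some $\sigma\le2\bar\kappa$ with $\Psi_\sigma\ge0$. Since $\Psi_\sigma$ increases with $\sigma$, (ii) follows.
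\end{proof}

\begin{thm}\label{thm:upper}
Run Algorithm \ref{alg} in one of the following three settings.
\begin{enumerate}[(a)]
\item The problem is in $\cC_1$ and $\theta<1$. Take $\nu=10^{-3}/\kappa$ and $\rho=4000(1+M)^2\kappa$, and put $W=L\kappa/\sqrt{1-\theta}$.
\item The problem is in $\cC_2$. Take $\nu=0$ and $\rho=5(1+\theta)\kappa$, and put $W=L\kappa(1+\theta)^2$.
\item The problem is in $\cC_3$. Take $\nu=0$ and $\rho=5\kappa$, and put $W=L\kappa(1+\theta)^{3/2}$.
\end{enumerate}
Then $R(x^k,\lambda^k)\le2^{-k}r_0$ for all $k$, each outer iteration takes $O(W)$ rounds, and $(x^k,\lambda^k)$ converges R-linearly to a KKT point. In particular, the class has complexity $O(W\log(1/\varepsilon))$ for $\varepsilon\le\frac12$.
\end{thm}

\begin{proof}
Assume that $R(x^k,\lambda^k)\le r:=r_k$, and take $(x^*,\lambda^*)\in S$ within $\kappa r$ of $(x^k,\lambda^k)$. In case (a), $f^*$ is well defined by Lemma \ref{lem:value}. By \eqref{compare} with $j=1$ and $u=x^*$, followed by \eqref{descent},
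\begin{equation}\label{top}
\Phi_k(z^j)-f^*\le\tfrac12(p+\nu)\kappa^2r^2=\big(1+\theta+\tfrac12\nu\kappa\big)\kappa r^2\qquad(j\ge1).
\end{equation}

Next we bound $\Phi_k$ from below. For any $x$, write $y=Ax-b$ and $\Delta=\|x-x^k\|$. In case (a), we use \eqref{mixed}, Young's inequality and $M^2/\nu\le\rho/4$ to get
\begin{align}
\Phi_k(x)-f^*&\ge-\big(M\Delta+(1+M)\kappa r\big)\|y\|+\tfrac\rho2\|y\|^2+\tfrac\nu2\Delta^2\notag\\
&\ge\tfrac\nu4\Delta^2+\tfrac\rho8\|y\|^2-\tfrac1{2000}\kappa r^2.\label{bottom}
\end{align}
In cases (b) and (c) we have $\rho=5\bar\kappa$, and Lemma \ref{lem:dual}(ii) gives
\[
\Phi_k(x)-f^*\ge\tfrac32\bar\kappa\|y\|^2-\kappa r\|y\|\ge-\tfrac16\kappa r^2 .
\]
In all cases $\Phi_k(z^1)-\inf\Phi_k\le2(1+\theta)\kappa r^2$. By \eqref{descent}, each inner step that fails the stopping test lowers $\Phi_k$ by more than $r^2/(64p)$. So there are at most $2+256(1+\theta)^2$ inner steps.

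Each inner step takes $O(1+L\sqrt{\rho/p})$ rounds. Since $L\kappa\ge\max\{1,\theta\}$, this is $O(L\kappa/\sqrt{1-\theta})$, $O(L\kappa)$ and $O(L\kappa/\sqrt{1+\theta})$ in the three cases. This proves the bound $O(W)$.

Now take $x=x^{k+1}$, and let $g$ be the last $g^j$, so that $\|g\|\le r/4$. We have
\[
g-\nu(x-x^k)\in\partial f(x)-A^\top\lambda^{k+1}.
\]
In case (a), \eqref{top} and \eqref{bottom} give $\frac\nu4\Delta^2+\frac\rho8\|y\|^2\le3\kappa r^2$. Hence $\nu\Delta\le0.11r$ and $\|y\|\le0.08r$. In cases (b) and (c), \eqref{contract} gives $4\|y\|^2\le r\|y\|+r^2/16$, so $\|y\|\le0.31r$. In all cases $R(x^{k+1},\lambda^{k+1})\le r/2$, which completes the induction.

Finally, Lemma \ref{lem:inner} and the bounds on $\Phi_k$ show that each inner step has length at most a fixed multiple of $r_k$. The same holds for $\|\lambda^{k+1}-\lambda^k\|=\rho\|y\|$. So the iterates converge R-linearly, and the limit lies in $S$ by \eqref{EB}.
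\end{proof}

\section{Lower complexity bounds}

We first show that the restriction $\theta<1$ in Theorem \ref{thm:upper}(a) cannot be relaxed. We then show that the orders in (b) and (c) are optimal.

\subsection{No linear rate when $\theta\ge1$}

The example is a function in the plane that is linear along one axis. Its stationary points lie alternately above and below that axis, close enough to give the error bound.

\begin{lem}\label{lem:plane}
For every integer $T\ge1$ there is a $1$-weakly convex function $F$ with domain $[0,T]\times[-\frac1{\sqrt2},\frac1{\sqrt2}]$ and a finite set $Z$ of stationary points, such that
\begin{gather}
F(s,0)=-s,\qquad F(s,w)\ge-s-\tfrac12w^2\qquad(0\le s\le T),\label{flat}\\
\dist(z,Z)\le\|\xi\|\qquad\text{for all $z$ and all }\xi\in\partial F(z).\label{planeEB}
\end{gather}
\end{lem}

\begin{proof}
Write $\alpha=\sqrt2\,w$, $d_0(t)=\dist(t,2\Z)$ and $d_1(t)=\dist(t,2\Z+1)$. On the stated box define
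\begin{equation}\label{Fdef}
F(s,w)=-s-\frac{w^2}2+\frac12\max_{t\in\R}\Big\{\max\{\alpha d_0(t)^2,-\alpha d_1(t)^2\}-(s-t)^2\Big\}.
\end{equation}
Then $F+\frac12\|\cdot\|^2$ is a supremum of affine functions on the box, so $F$ is $1$-weakly convex. The maximum in \eqref{Fdef} is nonnegative, as $t=s$ shows, and it vanishes when $w=0$. This proves \eqref{flat}.

Let $Z$ consist of the points $z_j=(j,(-1)^j/\sqrt2)$ for $0\le j\le T$, together with $(T,0)$ and $(T,\pm1/\sqrt2)$. We have $F(z_j)=-j-\frac14$, and the choice $t=j+1$ gives $F(z)\ge F(z_j)-\frac12\|z-z_j\|^2$. So $z_j$ is stationary. The point $(T,0)$ is stationary by \eqref{flat}. The remaining point of $Z$ is treated below.

We now prove \eqref{planeEB}. If $w=0$ and $s<T$, every subgradient has first component at most $-1$, while some $z_j$ is within distance $\sqrt3/2$. The cases $w>0$ and $w<0$ differ only in the parity of $j$, so assume $0<\alpha\le1$.

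Choose an even $j\in[0,T]$ with $u=s-j\in[-1,1]$, and assume $z\ne z_j$. The maximizer in \eqref{Fdef} is unique. It equals $j+t$, where $t$ is the projection of $u/(1-\alpha)$ onto $[-1,1]$, with $t=\operatorname{sign}u$ when $\alpha=1$. Indeed, this is clear for $u=\pm1$. For $|u|<1$, reflection reduces the problem to maximizing $\alpha t^2-(u-t)^2$ on $[-1,1]$. By Danskin's theorem, $\partial F(z)$ is the sum of the normal cone of the box and the vector
\[
G=\big(t-u-1,\ (t^2-\alpha)/\sqrt2\big).
\]
Since $\|z-z_j\|^2=u^2+\frac12(1-\alpha)^2$, and $u=(1-\alpha)t$ when $|t|<1$, expansion gives
\[
\|G\|^2-\|z-z_j\|^2=
\begin{cases}
(1-t)^2\big(\alpha+\frac12(1+t)^2\big),&|t|<1,\\
0,&t=1,\\
4(1+u),&t=-1.
\end{cases}
\]
All three values are nonnegative. Moreover $G_1\le0$, and $G_2=0$ when $\alpha=1$. So adding a normal vector cannot shorten $G$ unless $s=T$.

If $s=T$, every subgradient still has norm at least $|G_2|$, and $u\in\{0,\pm1\}$. For $u=0$, $|G_2|=w$ is the distance to $(T,0)$. For $u=\pm1$, $|G_2|=(1-\alpha)/\sqrt2$ is the distance to $(T,1/\sqrt2)$. At that point $G=(-1,0)$, so it is stationary. This proves \eqref{planeEB}, which also shows that $F$ has no other stationary points.
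\end{proof}

\begin{thm}\label{thm:none}
If $\theta\ge1$, then $\cK(\cC_1,\varepsilon)=\infty$ for every $\varepsilon<1$.
\end{thm}

\begin{proof}
Fix a method and a number $K$ of rounds. For orthonormal $u_1,u_2\in\R^{K+3}$, put $f_1(su_1+wu_2)=F(s,w)/\kappa$, and let $f_1=+\infty$ off their span. Let $x_2\in\R$, $f_2=0$, $A_1=0$, $A_2=L$ and $b=0$. The function $f_1$ is $c$-weakly convex because $1/\kappa\le c$. Also
\[
R(x,\lambda)^2=\dist^2(0,\partial f_1(x_1))+L^2\lambda^2+L^2x_2^2 .
\]
By Lemma \ref{lem:plane} and $L\ge1/\kappa$, this problem is in $\cC_1$. We supply $\xi^0=(-u_1/\kappa,0)$, so $r_0=1/\kappa$.

If $z\perp u_2$ and $\beta<1/c\le\kappa$, then \eqref{flat} shows that $\prox_{\beta f_1}(z)=su_1$, where $s$ is the projection of $\langle z,u_1\rangle+\beta/\kappa$ onto $[0,T]$. Fix $u_1$ and run the method with these answers for $T=\infty$. Afterwards choose $u_2$ orthogonal to $u_1$, to the $K$ queries and to the output $x_1$. Choose the integer $T$ larger than the $u_1$-coordinates of all answers and of $x_1$.

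The run is then a run on the resulting problem. Its output either lies outside the domain of $f_1$, or has $w=0$ and $s<T$. In both cases $R\ge1/\kappa=r_0$.
\end{proof}

These problems are semialgebraic, have a unique multiplier, and have an objective that is bounded below. Of Assumption \ref{a4}, only the constancy of $f$ on $X^*$ fails.

\subsection{Optimality of the rates}\label{sec:chain}

We begin with a small model problem that has $T$ stages:
\[
\min\{H(v)\mid t=s\},\qquad v=(t,s,w)\in(\R^T)^3 .
\]
Let $q\in[\frac12,1)$, $a_j=q^j$, $\Gamma=(1-q^2)^{-1/2}$ and $s_0=1$. We use three choices of $H$.

For $\omega\in\{0,1\}$, let $H_\omega$ have the domain $0\le s_j\le a_j$, $0\le w_j\le qs_{j-1}$ $(1\le j\le T)$. With $h_j=qs_{j-1}-w_j\in[0,a_j]$, put
\begin{equation}\label{Hdef}
H_\omega(v)=\sum_{j=1}^T\Big(-h_j(t_j-\omega w_j)_++a_j(t_j-\omega w_j)_--3s_jw_j\Big).
\end{equation}
Informally, stage $j-1$ pulls on $t_j$ with force $h_j$. The constraint passes the force to $s_j$, and then $w_j$ rises and switches the force off. The third choice is convex, with $q=\frac12$:
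\[
H_{\rm c}(v)=\frac12\sum_{j=1}^T(t_j-qs_{j-1})^2\quad\text{on }\{w=0\}.
\]
We attach the following data to the three functions.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$H$ & $v^*$ & $\cM$ & $c_0$ & $\chi$\\
\midrule
$H_0$ & $(a,a,a)$ & $\{0\}$ & $7$ & $1$\\
$H_1$ & $(a,a,a)$ & $\prod_j[0,a_j]$ & $7$ & $0$\\
$H_{\rm c}$ & $(a,a,0)$ & $\{0\}$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Let $\Pi_j$ be the projection that sets $s_i,w_i$ $(i\ge j)$ and $t_i$ $(i>j)$ to zero.

\begin{lem}\label{lem:model}
Each of the three functions has the following properties.
\begin{enumerate}[(i)]
\item $H$ is $c_0$-weakly convex, and $H(\Pi_jv)\le H(v)+\frac{c_0}2\|v-\Pi_jv\|^2$. The vector with $t_1$-component $-q$ and all other components zero lies in $\partial H(0)$.
\item $(-\mu^*,\mu^*,0)\in\partial H(v^*)$ for all $\mu^*\in\cM$.
\item If $(-\mu,\mu,0)+e\in\partial H(v)$ and $\delta=t-s$, then
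\[
\|v-v^*\|\le12\Gamma\|e\|+5\|\delta\|,\qquad\dist(\mu,\cM)\le4\|e\|+\chi\|\delta\| .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $e=(e^t,e^s,e^w)$. For $H_{\rm c}$, (i) and (ii) are immediate. For (iii), put $d_j=t_j-s_{j-1}/2$ and $d_{T+1}=0$. Then $d_j=e_j^t-\mu_j$ and $d_j-d_{j+1}/2=e_j^t+e_j^s$. Hence $\|d\|\le2\sqrt2\|e\|$ and $\|\mu\|\le4\|e\|$. Also $s_j-s_{j-1}/2=d_j-\delta_j$, which gives $\|s-a\|\le2(\|d\|+\|\delta\|)$. Since $\|v-v^*\|\le2\|s-a\|+\|\delta\|$, (iii) follows.

Now let $H=H_\omega$, and let $\psi_j$ be the sum of the first two terms in the $j$th summand of \eqref{Hdef}.

(i) On the domain,
\[
\psi_j=\max\{-h_j(t_j-\omega w_j),\,-a_j(t_j-\omega w_j)\}.
\]
This is $4$-weakly convex in $(s_{j-1},w_j,t_j)$, and $-3s_jw_j$ is $3$-weakly convex. Each variable occurs in at most one term of each kind, so $H$ is $7$-weakly convex.

The map $\Pi_j$ preserves the domain and the first $j-1$ summands. It does not increase $\psi_j$, which is nondecreasing in $w_j$. It sets the other terms to zero, and their sum is at least
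\[
-\sum_{i>j}s_{i-1}|t_i|-3\sum_{i\ge j}s_iw_i\ge-2\|v-\Pi_jv\|^2 .
\]
This proves the inequality. For $j=1$ it gives $H(v)\ge-qt_1-2\|v\|^2$, which proves the claim about $\partial H(0)$.

(ii) A feasible direction $(\dot t,\dot s,\dot w)$ at $v^*$ has $\dot s\le0$, $\dot w\le0$ and $0\le\dot h_j\le|\dot w_j|$. The derivative of $-3s_jw_j$ is $3a_j(|\dot s_j|+|\dot w_j|)$. If $\omega=0$, the derivative of $\psi_j$ is $-a_j\dot h_j$. If $\omega=1$, it is $a_j(\dot t_j-\dot w_j)_-\ge-\mu_j^*(\dot t_j-\dot w_j)$. In both cases the derivative of $\psi_j+\mu_j^*(t_j-s_j)$ is at least $-a_j|\dot w_j|$. So all directional derivatives of $H+\langle\mu^*,t-s\rangle$ at $v^*$ are nonnegative.

(iii) Put $\pi_j=\mu_j-e_j^t$. Varying $t_j$ shows that
\begin{equation}\label{g1}
h_j\le\pi_j\le a_j,\qquad\text{and}\qquad\pi_j=h_j\ \text{ if }t_j>\omega w_j .
\end{equation}
If $s_j<a_j$, we may increase $s_j$, and the derivative of $H$ is at most $-3w_j$. Hence $\pi_j+3w_j\le|e_j^t|+|e_j^s|$. Since $\pi_j+w_j\ge h_j+w_j=qs_{j-1}$, we get
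\begin{equation}\label{g2}
s_j<a_j\quad\Longrightarrow\quad\max\{\pi_j,\,qs_{j-1}\}\le|e_j^t|+|e_j^s| .
\end{equation}
If $h_j>0$, we may increase $w_j$, and the derivative is at most $(t_j)_++a_j-3s_j$. This number is therefore at least $e_j^w$, and so
\begin{equation}\label{g3}
s_j=a_j,\ h_j>0\quad\Longrightarrow\quad a_j\le|\delta_j|+|e_j^w| .
\end{equation}

Let $j_0$ be the first index with $s_j<a_j$, or $T+1$ if there is none. For $j<j_0$ we have $s_j=a_j$, and $a_j-w_j=h_j\le|\delta_j|+|e_j^w|$ by \eqref{g3}. For $j\ge j_0$, both $s_j$ and $w_j$ lie in $[0,a_j]$. If $j_0\le T$, then \eqref{g2} gives $a_{j_0}=qs_{j_0-1}\le\sqrt2\|e\|$, so $\sum_{j\ge j_0}a_j^2\le2\Gamma^2\|e\|^2$. With $t=s+\delta$, we obtain $\|v-v^*\|\le6\Gamma\|e\|+2\|\delta\|$.

If $\omega=1$, then $\pi\in\cM$ by \eqref{g1}, so $\dist(\mu,\cM)\le\|e\|$. Let $\omega=0$. If $s_j=a_j$ and $|\delta_j|+|e_j^w|<a_j$, then $t_j>0$ and $h_j=0$, so $\pi_j=0$. Together with \eqref{g1} and \eqref{g2}, this gives in every case
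\[
0\le\pi_j\le|e_j^t|+|e_j^s|+|e_j^w|+|\delta_j| .
\]
Hence $\|\mu\|\le3\|e\|+\|\delta\|$.
\end{proof}

We now replace each equation $t_j=s_j$ by a path that takes $N$ rounds to cross. Fix $\gamma>0$ and an integer $N\ge1$. Take an orthonormal family in $\R^n$, and call the corresponding coordinates of a vector $z$
\[
t_j,\ s_j,\ w_j,\ z_{j,1},\dots,z_{j,2N}\qquad(1\le j\le T).
\]
Put $f_1(z)=\gamma H(v)$ if $z$ lies in the span of the family and satisfies, for all $j$,
\begin{equation}\label{links}
z_{j,1}=t_j/\sqrt N,\qquad z_{j,2i}=z_{j,2i+1}\quad(1\le i<N),\qquad z_{j,2N}=s_j/\sqrt N .
\end{equation}
Put $f_1(z)=+\infty$ otherwise. Let $f_2$ be the indicator of $\ker B$, where
\[
(Bz)_{j,i}=z_{j,2i-1}-z_{j,2i}\qquad(1\le i\le N),\qquad\|B\|=\sqrt2 .
\]
The hard problem is
\begin{equation}\label{hard}
\min\big\{f_1(z)+f_2(z')\ \big|\ \tfrac L{\sqrt2}(z-z')=0\big\}.
\end{equation}

\begin{lem}\label{lem:lift}
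Put $\tau=N/L$, and suppose that
\begin{equation}\label{params}
\gamma c_0\le c,\qquad\Gamma=\gamma\kappa/600,\qquad\tau\le\kappa/300,\qquad\chi\gamma\tau^2\le\kappa/12 .
\end{equation}
Then \eqref{hard} is in $\cC_2$, and it is in $\cC_3$ if $\cM=\{0\}$. The set $X^*$ is a single point $(z^*,z^*)$, and $z^*$ has $s$-coordinates $a$.
\end{lem}

\begin{proof}
Assumption \ref{a1} holds by Lemma \ref{lem:model}(i). By \eqref{links}, $\xi\in\partial f_1(z)$ if and only if $\xi_{j,2i}+\xi_{j,2i+1}=0$ for $1\le i<N$ and
\begin{equation}\label{subf1}
\big(\xi^t+\xi_{\cdot,1}/\sqrt N,\ \xi^s+\xi_{\cdot,2N}/\sqrt N,\ \xi^w\big)\in\gamma\,\partial H(v).
\end{equation}
Let $z^*$ be the vector in the span with $v=v^*$ and $z^*_{j,i}=a_j/\sqrt N$. For $\mu^*\in\gamma\cM$ put $\eta^*_{j,i}=\sqrt N\mu_j^*$ and $\lambda^*=-\frac{\sqrt2}LB^\top\eta^*$. By Lemma \ref{lem:model}(ii), $(z^*,z^*,\lambda^*)$ is a KKT point.

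Let $(z,z',\lambda)$ have finite residual $R$. Then $Bz'=0$, and there are $\xi\in\partial f_1(z)$ and $\eta$ such that the three vectors
\[
\xi-\tfrac L{\sqrt2}\lambda,\qquad B^\top\eta+\tfrac L{\sqrt2}\lambda,\qquad\tfrac L{\sqrt2}(z-z')
\]
have norm at most $R$. So $\hat e=\xi+B^\top\eta$ and $y=Bz$ satisfy $\|\hat e\|\le2R$ and $\|y\|\le2R/L$. The conditions on $\xi$ give $\eta_{j,i+1}-\eta_{j,i}=\hat e_{j,2i}+\hat e_{j,2i+1}$. Put $\mu_j=\eta_{j,1}/\sqrt N$. Summing along the $j$th path, we find
\begin{equation}\label{path}
\begin{gathered}
|\eta_{j,i}-\sqrt N\mu_j|\le\sqrt{2N}\,\|\hat e_{j,\cdot}\|,\qquad
|z_{j,i}-s_j/\sqrt N|\le\sqrt N\,\|y_{j,\cdot}\|,\\
\|t-s\|\le N\|y\|\le2\tau R .
\end{gathered}
\end{equation}
The vector in \eqref{subf1} equals $(-\mu,\mu,0)+e$, where
\[
e_j^t=\hat e_j^t+\frac{\hat e_{j,1}}{\sqrt N},\qquad
e_j^s=\hat e_j^s+\frac1{\sqrt N}\sum_{i=2}^{2N}\hat e_{j,i},\qquad e^w=\hat e^w .
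\]
Thus $\|e\|\le2\|\hat e\|\le4R$. Lemma \ref{lem:model}(iii), applied to $\mu/\gamma$ and $e/\gamma$, gives $\mu^*\in\gamma\cM$ with
\[
\|v-v^*\|\le(48\Gamma/\gamma+10\tau)R,\qquad\|\mu-\mu^*\|\le(16+2\chi\gamma\tau)R .
\]
From \eqref{path} and $1/L\le\tau$ we also get
\begin{gather*}
\|z-z^*\|\le\sqrt3\|v-v^*\|+2\sqrt2\,\tau R,\qquad\|z'-z\|\le\sqrt2\,\tau R,\\
\|\lambda-\lambda^*\|\le2\tau\|\mu-\mu^*\|+5\sqrt2\,\tau R .
\end{gather*}
Therefore the distance from $(z,z',\lambda)$ to $(z^*,z^*,\lambda^*)$ is at most
\begin{equation}\label{final}
4\|v-v^*\|+2\tau\|\mu-\mu^*\|+15\tau R\le\big(192\,\Gamma/\gamma+87\tau+4\chi\gamma\tau^2\big)R\le\kappa R .
\end{equation}
This is Assumption \ref{a2}. For $R=0$ it shows that there are no other KKT points, so $S$ is a product with one primal point. Finally, $H$ is bounded below by a constant minus a multiple of $\|t-s\|$. On the domain of the objective, $\|t-s\|\le\sqrt2N\|z-z'\|$. So the boundedness condition in Assumption \ref{a4} holds.
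\end{proof}

The term $\chi\gamma\tau^2$ in \eqref{final} accounts for the two different rates. With a unique multiplier it limits the paths to length of order $L\kappa/\sqrt\theta$. For $H_1$ the multiplier set absorbs this error, and length of order $L\kappa$ is allowed.

\begin{thm}\label{thm:lower}
Let $L\kappa\ge300$ and $0<\varepsilon\le10^{-7}$. Then
\[
\cK(\cC_2,\varepsilon)=\Theta\Big(L\kappa(1+\theta)^2\log\frac1\varepsilon\Big),\qquad
\cK(\cC_3,\varepsilon)=\Theta\Big(L\kappa(1+\theta)^{3/2}\log\frac1\varepsilon\Big).
\]
The lower bounds hold already for two blocks with $A=\frac L{\sqrt2}(I,-I)$ and a unique primal solution. In particular, $\cK(\cC_1,\varepsilon)=\Omega(L\kappa\log(1/\varepsilon))$.
\end{thm}

\begin{proof}
The upper bounds are in Theorem \ref{thm:upper}. Suppose that \eqref{params} holds, and that a method reaches relative accuracy $\varepsilon$ within $K$ rounds on all problems of the form \eqref{hard}. We show that
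\begin{equation}\label{Klow}
K\ge\tfrac12N\Gamma^2\log(1/\varepsilon).
\end{equation}
Choose $T$ so large that $\sum_{K/N<j\le T}a_j^2\ge\frac14\Gamma^2q^{2(K/N+1)}$, and take $n=(2N+3)T+2K+1$.

Give $t_j$ the level $(j-1)N$, give $z_{j,i}$ the level $(j-1)N+\lfloor i/2\rfloor$, and give $s_j$ and $w_j$ the level $jN$. Let $E_k$ be the span of the family vectors of level at most $k$, and let $Q_k$ be the orthogonal projection onto $E_k$. Each equation in \eqref{links} involves only one level. So Lemma \ref{lem:model}(i) gives
\[
f_1(Q_kz)\le f_1(z)+\tfrac c2\|z-Q_kz\|^2 .
\]
Suppose that the coordinates of a vector $u$ above level $k$ vanish. For $\beta<1/c$, it follows that $\prox_{\beta f_1}(u)$ lies in $E_k$. This point and its value depend only on the family vectors of level at most $k$. The map $\prox_{\beta f_2}$ averages pairs of coordinates on adjacent levels and changes nothing else. So $\prox_{\beta f_2}(u)$ depends only on the family vectors of level at most $k+1$.

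We choose the family while the method runs. Fix the vectors of level $0$ first, and supply the subgradient from Lemma \ref{lem:model}(i), so that $r_0=\gamma q$. After seeing the queries of round $k$, choose the vectors of level $k$ orthogonal to all earlier family vectors and to all queries so far. Answer as if all coordinates of the queries above level $k-1$ were zero. After round $K$, choose the remaining vectors orthogonal also to the first block $z$ of the output. The dimension $n$ permits these choices, and they make all answers correct.

The output has $s_j=0$ whenever $jN>K$. By Lemma \ref{lem:lift}, its residual satisfies
\[
\varepsilon r_0\ge R\ge\frac{\Gamma q^{K/N+1}}{2\kappa}=\frac{r_0\,q^{K/N}}{1200}.
\]
For $q\in[\frac12,1)$ we have $\log(1/q)\le1-q^2=\Gamma^{-2}$. Hence $K\ge N\Gamma^2\log(1/(1200\varepsilon))$, which gives \eqref{Klow}.

It remains to choose the parameters. In each of the following cases \eqref{params} holds and $N\ge1$, because $L\kappa\ge\max\{300,\theta\}$.
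\begin{itemize}
\item If $\theta<10^5$, take $H_{\rm c}$ with $\Gamma^2=\frac43$, $\gamma=600\Gamma/\kappa$ and $N=\lfloor L\kappa/300\rfloor$. The problem is in $\cC_3\subset\cC_2$, and $N\Gamma^2=\Omega(L\kappa)$.
\item If $\theta\ge10^5$, take $\gamma=c/7$ and choose $q$ so that $\Gamma=\theta/4200$. With $H_1$ and $N=\lfloor L\kappa/300\rfloor$, the problem is in $\cC_2$ and $N\Gamma^2=\Omega(L\kappa\theta^2)$.
\item For the same $\theta$, $\gamma$ and $q$, take $H_0$ and $N=\lfloor L\kappa/(2\sqrt\theta)\rfloor$. Then $\gamma\tau^2\le\kappa/28$, the problem is in $\cC_3$, and $N\Gamma^2=\Omega(L\kappa\theta^{3/2})$.
\end{itemize}
Substituting into \eqref{Klow} completes the proof.
\end{proof}

\section{Conclusion}

For multi-block weakly convex problems with finitely many critical values, a global error bound gives a dimension-free linear rate exactly when $c\kappa<1$. Under augmented duality a linear rate is available for all $c\kappa$. Nonconvexity then multiplies the convex complexity by $(1+c\kappa)^2$, or by $(1+c\kappa)^{3/2}$ if the multiplier is unique. One parallel multiplier method, with parameters computed from $c$, $L$ and $\kappa$, attains all the upper bounds.

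The lower bounds are proved for deterministic methods. We do not know whether the factor $(1-c\kappa)^{-1/2}$ in Theorem \ref{thm:upper}(a) is necessary, or whether the product condition in Assumption \ref{a4} can be dropped when $c\kappa\ge1$.

\end{document}
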